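# A Short Proof of the Lasserre Lower Bound for Online Local Learning

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learner who cannot search over all labelings of a set of items can often search over a semidefinite relaxation instead. The price is statistical: the relaxation has more solutions, so it can fit more noise. Christiano (2014b) showed that when each prediction involves $r$ out of $n$ items, any constant level of the Lasserre hierarchy can fit almost $n^{r/2}$ rounds of pure noise. His proof relies on the theorem that random parity constraints have no narrow resolution refutation, and on the conversion of this fact into a Lasserre solution satisfying all of them. But a benchmark does not have to win every round in order to cause regret. It is enough to *win* the rounds that reward even parity and to *break even* on the others. We show that this can be done by an explicit solution whose moments are all 0 or 1. Its analysis takes one counting estimate, and involves neither refutations nor any argument that signs can be assigned consistently.

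## 2. Problem statement

Let $\mathcal U$ be a set of $n$ items, let the labels be $\mathcal L=\{+1,-1\}$, and fix an integer $r\ge1$. Round $t=1,\dots,T$ of a *local prediction problem* has three steps:

- The learner is shown an $r$-element set $X^t\subseteq\mathcal U$.
- It commits, possibly at random, to labels $a^t:X^t\to\mathcal L$.
- It is shown a function $p^t$ from labelings of $X^t$ to $[-1,1]$, and earns $p^t(a^t)$.

The benchmark class $\mathcal A_R$ consists of the pseudodistributions allowed by $R$ rounds of the Lasserre hierarchy (see Section 4.1). Each $\mu\in\mathcal A_R$ gives a distribution $\mu_X$ over labelings of each set $X$ of at most $R$ items, and the regret is

$$\max_{\mu\in\mathcal A_R}\ \sum_{t=1}^T \mathbb E_{a\sim\mu_{X^t}}\big[p^t(a)\big]\;-\;\sum_{t=1}^T p^t(a^t).$$

Our goal is Theorem 1 of Christiano (2014b): for constants $\varepsilon>0$ and $R$, no strategy, efficient or not, guarantees expected regret $\mathcal O\big(\sqrt{n^{r/2-\varepsilon}\,T}\big)$. The complete proof is in Section 4.2.

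Raising $R$ only shrinks the benchmark class, so we assume $R\ge r$. The two-label case also covers larger label sets, since nature can pay 0 whenever a third label is used.

## 3. Existing work and random parity constraints

Online local learning was introduced in Christiano (2014a), which gives regret $\mathcal O\big(\sqrt{n^{\lceil r/2\rceil}T}\big)$ for a constant number of labels. Awasthi et al. (2015) settled the dependence of efficient algorithms on the number of labels for $r=2$, assuming that planted clique is hard.

The lower bound in Christiano (2014b) is deduced from Theorem 11 and Lemma 13 of Schoenebeck (2008), whose method goes back to Grigoriev (2001). Written out, that route has three stages. First, random constraints are shown to expand. Second, any derivation of a contradiction is shown to use many constraints, and therefore to contain a wide line [Ben-Sasson and Wigderson (2001)]. Third, the absence of narrow contradictions gives each derivable monomial a unique sign, and these signs are assembled into Gram vectors. See Barak (2014) for an exposition and Kothari et al. (2026) for a recent use of the same outline. Barak and Moitra (2016) use the same theorem to bound Rademacher complexity from below. Sharper forms are due to Kothari et al. (2017) and Zhu et al. (2026). For $r\ge3$ the latter is strong enough to remove the $\varepsilon$, by a considerably longer argument, and we do not recover that refinement.

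We keep three ideas from this literature: a first-moment count of repeated variables, a forbidden range $(s,2s]$ for the number of constraints being combined, and the equivalence classes of monomials used by Grigoriev and Schoenebeck. Limiting the number of constraints in a product, rather than the width of a derivation, is folklore as far as we know.

Our change is to impose only the constraints with right-hand side $+1$. These cannot contradict one another. So there is no refutation to rule out, no short linear dependency to exclude, and no sign to track: the moment matrix consists of all-ones blocks. Each discarded constraint is a fresh random sample, independent of the solution, and is unlikely to be affected by it. The use of positive examples alone recalls the closure algorithm in learning theory [Helmbold et al. (1992)]. We have not seen it used for this lower bound.

## 4. Appendix

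### 4.1. Pseudodistributions

Write $A+B$ for the symmetric difference of two sets, and let $\chi_S(\ell)=\prod_{x\in S}\ell(x)$, so that $\chi_A\chi_B=\chi_{A+B}$. A solution to $R$ rounds of the Lasserre hierarchy is a linear functional $\tilde{\mathbb E}$ on the span of $\{\chi_S:|S|\le 2R\}$ such that

$$\tilde{\mathbb E}[1]=1\qquad\text{and}\qquad \tilde{\mathbb E}[f^2]\ge0\quad\text{for all } f=\sum_{|A|\le R}f_A\chi_A .$$

To read off the local distributions, let $a$ be a labeling of a set $X$ of at most $R$ items, let $\mathbf 1_a$ be the indicator of $\ell|_X=a$, and put $\mu_X(a)=\tilde{\mathbb E}[\mathbf 1_a]$. These numbers are nonnegative because $\mathbf 1_a=\mathbf 1_a^2$. By linearity they sum to 1, have consistent marginals, and give $\chi_X$ the mean $\tilde{\mathbb E}[\chi_X]$. The vector form of the hierarchy comes from factoring the positive semidefinite matrix $\big(\tilde{\mathbb E}[\mathbf 1_a\mathbf 1_{a'}]\big)_{a,a'}$. Other conventions for counting rounds change $R$ by at most a constant factor.

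### 4.2. Lower bounds from positive examples

**Theorem 1** *Fix $r\ge 1$ and $0<\delta<r/2$. Let $T=\lfloor n^{r/2-\delta}\rfloor$ and $r\le R\le n^{\delta/(3r)}$. Nature can force every strategy to have expected regret at least $(\frac12-o(1))T$ against $\mathcal A_R$, as $n\to\infty$. Consequently, for all constants $\varepsilon>0$ and $R$, regret $\mathcal O\big(\sqrt{n^{r/2-\varepsilon}\,T}\big)$ against $\mathcal A_R$ is impossible.*

**Proof**

As in Christiano (2014b), nature draws uniform $r$-element sets $X^t$ and uniform signs $b^t$, all independently, and uses the payoffs $p^t=b^t\chi_{X^t}$. The learner moves before seeing $b^t$, so it earns 0 in expectation.

For a set $F$ of rounds, write $X^F=\sum_{t\in F}X^t$. Let $P=\{t:b^t=+1\}$ and $s=\lceil 6R/\delta\rceil$. Our benchmark is

$$\tilde{\mathbb E}[\chi_S]=\begin{cases}1&\text{if }S\in D,\\0&\text{otherwise,}\end{cases}\qquad\text{where}\quad D=\{X^F: F\subseteq P,\ |F|\le s\}.$$

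*A counting estimate.* For large $n$, every fixed $S\subseteq\mathcal U$ and every $1\le j\le 2s$ satisfy

$$\Pr\big[S=X^F\text{ for some }F\text{ of size }j\big]\le n^{-\delta j/2}.\tag{1}$$

Indeed, if $j$ of the sets sum to $S$, then $|S|\le rj$, and any item outside $S$ that they cover is covered at least twice. So they all lie in $S\cup V$ for some list $V$ of $\lfloor rj/2\rfloor$ items. For fixed $V$, each $X^t$ lies in $S\cup V$ with probability at most $(2rj/n)^r$. A union bound over $F$ and $V$ gives

$$T^j\cdot n^{rj/2}\cdot(2rj/n)^{rj}\le\big((2rj)^r\,n^{-\delta}\big)^j,$$

and (1) follows because $(2rj)^r=\mathcal O(R^r)=\mathcal O(n^{\delta/3})$.

*The benchmark is feasible.* Let $G$ be the event that no set of at most $2R$ items equals $X^F$ with $s<|F|\le2s$. There are at most $2n^{2R}$ sets of at most $2R$ items, so by (1) the event $G$ fails with probability at most $2n^{2R}\cdot s\cdot n^{-3R}=o(1)$.

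Suppose that $G$ holds. For sets of at most $R$ items, write $A\sim B$ when $A+B\in D$. This relation is symmetric, and it is reflexive since $\emptyset\in D$. If $F$ and $F'$ witness $A\sim B$ and $B\sim C$, then $A+C=X^{F+F'}$, where $F+F'\subseteq P$ has size at most $2s$. Since $|A+C|\le2R$, the event $G$ forces $|F+F'|\le s$, so $A\sim C$. Thus $\sim$ is an equivalence relation, and

$$\tilde{\mathbb E}[f^2]=\sum_{A\sim B}f_Af_B=\sum_{\text{classes }K}\Big(\sum_{A\in K}f_A\Big)^2\ge0 .$$

Also $\tilde{\mathbb E}[1]=1$, so the benchmark lies in $\mathcal A_R$.

*The benchmark earns about $T/2$.* Its payoff is $Z=\sum_t b^t\,\mathbf 1[X^t\in D]$. Condition on the signs only. If $t\in P$, then $X^t\in D$. If $t\notin P$, then $X^t$ is a nonempty set independent of $D$, so (1) gives $\Pr[X^t\in D]\le\sum_{j\ge1}n^{-\delta j/2}=o(1)$. Hence $\mathbb E[Z]\ge(\frac12-o(1))T$.

When $G$ fails we use the uniform distribution over labelings instead, which earns $0\ge Z-T$. The expected regret is therefore at least

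$$\mathbb E[Z]-T\Pr[G\text{ fails}]\ge\big(\tfrac12-o(1)\big)T.$$

Finally, given $\varepsilon$, choose $\delta<\min(\varepsilon,r/2)$. Any constant $R\ge r$ is in the permitted range for large $n$, and $T\big/\sqrt{n^{r/2-\varepsilon}\,T}=\Theta\big(n^{(\varepsilon-\delta)/2}\big)\to\infty$. ∎

The theorem allows $R=n^\alpha$, an extension that Christiano mentions after his proof. His remark takes $\alpha$ independent of $r$, whereas ours depends on $r$. For this behavior of nature some dependence is unavoidable: when $\delta<r/2-1$, the random constraints can be strongly refuted in $n^{2\delta/(r-2)+o(1)}$ rounds [Raghavendra et al. (2017)].

### 4.3. Longer games and exact satisfaction

We close with two extensions, neither of which is needed for Theorem 1.

First, the lower bound holds at every horizon $T'\ge T$. Nature presents each $X^t$ for $q=\lfloor T'/T\rfloor$ rounds with fresh signs, and pays 0 in any remaining rounds. Let $B^t$ be the sum of the signs used with $X^t$, and take $P=\{t:B^t>0\}$. Given the signs, the proof above shows that the best benchmark earns at least $\sum_t\max(B^t,0)-o(1)\sum_t|B^t|$ in expectation. The variable $B^t$ is symmetric, with second moment $q$ and fourth moment at most $3q^2$, so Hölder's inequality gives $\mathbb E|B^t|\ge\sqrt{q/3}$. The expected regret is thus at least

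$$\big(\tfrac12-o(1)\big)\,T\sqrt{q/3}=\Omega\Big(\sqrt{n^{r/2-\delta}\,T'}\Big).$$

Second, for constant $R$, standard homogenization recovers the statement that Christiano takes from Schoenebeck: with probability $1-o(1)$, some member of $\mathcal A_R$ wins *every* round. Add a dummy item $z$, and put $Y^t=X^t$ if $b^t=+1$ and $Y^t=X^t\cup\{z\}$ otherwise. Define $s$ and $G$ using $R+1$ in place of $R$, and let $D$ consist of the sums $Y^F$ over all sets $F$ of at most $s$ rounds. Since $X^F=Y^F\setminus\{z\}$, the same transitivity argument shows that, on $G$, the indicator of $D$ defines an $(R+1)$-round solution $\tilde{\mathbb E}$ on $\mathcal U\cup\{z\}$.

By (1) with $S=\emptyset$, with probability $1-o(1)$ we also have $X^F\neq\emptyset$ whenever $1\le|F|\le 2s$. In that case $D$ contains neither $\{z\}$ nor any $Y^t+\{z\}$. The functional $\tilde{\mathbb E}'[g]=\tilde{\mathbb E}[(1-\chi_{\{z\}})g]$ on the original items then satisfies

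$$\tilde{\mathbb E}'[1]=1,\qquad \tilde{\mathbb E}'[f^2]=\tfrac12\,\tilde{\mathbb E}\big[((1-\chi_{\{z\}})f)^2\big]\ge0,\qquad \tilde{\mathbb E}'[\chi_{X^t}]=b^t$$

for every $f$ of degree at most $R$ and every $t$. So it lies in $\mathcal A_R$ and earns 1 in each round.
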